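\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Compound optimal stopping games and the iterated Legendre transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of an optimal stopping game driven by a one-dimensional diffusion is given by Peskir's extension of the Legendre transform. We determine which functions arise when this transform is iterated, the value of each game lying between the payoffs of the next. For a continuous starting function, the closure of the set of these compound values is characterised by a monotone matching of tangent lines. A function made of $n$ concave and convex arcs belongs to this closure if and only if $n$ inequalities between local Legendre transforms hold. It is then attained exactly by $n+1$ explicit games, and the number $n+1$ cannot be lowered. For starting functions with modulus of continuity $\omega$, the worst-case error made by using only $n$ games is of exact order $\omega(1/n)$. For concave functions the characterisation reduces to the theorem of Chacon and Walsh.
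\end{abstract}

\noindent{\footnotesize Keywords: optimal stopping games, Legendre transform, taut string, balayage.}

\noindent{\footnotesize Mathematics Subject Classification (2020): 26A51, 60G40, 91A15, 91A55}

\section{Introduction}

This paper is about the repeated use of the Legendre transform in optimal stopping games. For a one-dimensional diffusion, the value of an optimal stopping problem is, after a change of scale, the concave biconjugate of the gains function, see \cite{DY} and \cite{DK}. In the game introduced by Dynkin \cite{Dynkin}, the maximising player may stop and receive $G$, while the minimising player may stop and pay $H\geq G$. Conditions for an equilibrium are given in \cite{EV} and \cite{EP}, and the value is characterised as a semiharmonic function in \cite{Peskir1}. Peskir \cite{Peskir2} expressed the value through an extension of the Legendre transform, which yields the shortest path between the two rescaled payoffs. Sexton \cite{Sexton} studied this transform by means of convex analysis and likened the value to an elastic cord pulled between two obstacles.

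In finance the two payoffs are usually written on a common claim $U$. For example, the Israeli options of \cite{Kifer} and \cite{Ky} have $G=U$ and $H=U+\delta$. Call any game with $G\leq U\leq H$ a \emph{game on $U$}, so that either player may pay a fee to have $U$ delivered. The value of such a game is again a claim, on which a second game can be written, and so on. Nested games with prescribed payoffs are used in \cite{DIK} to price swing options. We ask the inverse question. If $U$ is given and the fees are free, which functions are values of compound games on $U$, and how many games are needed? In the picture of \cite{Sexton}, the question is which shapes a cord can be given by pulling it taut several times, with new obstacles placed around it before each pull. With one player the answer is immediate: two steps produce every concave function below the biconjugate, and further steps add nothing. With two players the question does not appear to have been considered.

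The closest earlier work concerns the simplest of these games, which replaces one arc of a graph by its chord. The construction of Chacon and Walsh \cite{CW} shows that a concave function can be cut down by chords, in the limit, to any smaller concave function with the same end points. For general curves the operation is known as corner cutting \cite{dB,GM}. Total positivity \cite{Karlin} supplies a necessary condition, namely that the number of crossings with a line never increases. At the level of derivatives a chord is an average over an interval, and the discrete counterpart of this averaging has also been studied. H\"aggstr\"om and Hirscher \cite{HH} maximise the level attainable at one vertex of a graph. Hay, Schiff and Fisch \cite{HSF} find the convex hull of the profiles attainable on a path when the initial profile is monotone, or the path has three vertices. We know of no necessary and sufficient criterion in the literature for functions which are neither concave nor convex.

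Our aim is to give such a criterion, together with sharp bounds on the number of games. The next section defines compound games and outlines the results.

\section{Compound games and the semiharmonic characterisation}
\label{section setting}

Let $X$ be a regular diffusion on an open interval $I$ with natural boundaries, started at $x$ under $P_x$, and fix a discount rate $r>0$. Write $\mathbb{L}_X$ for its generator, and let $\varphi$ and $\psi$ be the increasing and decreasing positive solutions of $\mathbb{L}_Xu=ru$. To treat both boundaries alike we use a compact version of the change of scale in \cite{DK} and \cite{Sexton}. For $U:I\to\mathbb{R}$ put
\[
\pi=\varphi+\psi,\qquad F=\frac{\varphi}{\pi},\qquad W^U=\Big(\frac{U}{\pi}\Big)\circ F^{-1}.
\]
The map $F$ is an increasing homeomorphism of $I$ onto $(0,1)$, and $W^U$ is affine exactly when $U$ is a linear combination of $\varphi$ and $\psi$.

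Let $C_0$ be the space of continuous functions on $[0,1]$ which vanish at both ends, with the supremum norm. Its piecewise affine elements are called \emph{polygons}. A \emph{claim} is a function $U$ such that $W^U$ extends to an element of $C_0$. In particular, every bounded continuous function on $I$ is a claim. For claims $G\leq H$, the stopping time $\tau$ is chosen to maximise, and the stopping time $\sigma$ to minimise,
\[
R_x(\tau,\sigma)=E_x\Big[e^{-r(\tau\wedge\sigma)}\big(G(X_\tau)\mathbb{I}_{[\tau\leq\sigma]}+H(X_\sigma)\mathbb{I}_{[\sigma<\tau]}\big)\mathbb{I}_{[\tau\wedge\sigma<\infty]}\Big].
\]
The first lemma is the semiharmonic characterisation of \cite{Peskir1,Peskir2,Sexton}, see also \cite{EV}. A short proof in the present normalisation is included for completeness.

\begin{lemma}
\label{lemma value}
For claims $G\leq H$ the game has a saddle point. Its value is the unique claim $V$ with $G\leq V\leq H$ such that $W^V$ is locally concave on $\{W^V<W^H\}$ and locally convex on $\{W^V>W^G\}$.
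\end{lemma}

\begin{proof}
Let $v_k$ minimise $\int_0^1|v'|^2$ over the functions $v\in H^1_0(0,1)$ with $W^G-1/k\leq v\leq W^H+1/k$. It is locally concave off the upper constraint and locally convex off the lower one. Hence $v_k-v_l$ is convex on each component of $\{v_k-v_l>|1/k-1/l|\}$, so this set is empty. Thus $v_k$ converges uniformly, and the limit defines a claim $V$ with the stated properties.

Now let $V$ be any such claim, and let $\tau^*$ and $\sigma^*$ be the entry times of $\{V=G\}$ and $\{V=H\}$. Let $T_k$ be the exit times from compact intervals increasing to $I$, and put $\rho=\tau\wedge\sigma^*$. If $V(x)<H(x)$, a supporting line of $W^V$ gives a combination of $\varphi$ and $\psi$ which equals $V$ at $x$ and dominates $V$ along the path up to $\sigma^*$. By optional sampling,
\[
V(x)\geq E_x\big[e^{-r(\rho\wedge T_k)}V(X_{\rho\wedge T_k})\big],
\]
and this is trivial if $V(x)=H(x)$. The process $e^{-rt}\pi(X_t)$ is a positive supermartingale and $V/\pi$ vanishes at the boundary, so the contribution of $[T_k<\rho]$ tends to zero. Dominated convergence gives $V(x)\geq E_x[e^{-r\rho}V(X_\rho)\mathbb{I}_{[\rho<\infty]}]\geq R_x(\tau,\sigma^*)$. In the same way $V(x)\leq R_x(\tau^*,\sigma)$. So $V$ is the value, and in particular it is unique.
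\end{proof}

\begin{definition}
For $f,g\in C_0$ write $f\to g$ if $g$ is locally convex on $\{g>f\}$ and locally concave on $\{g<f\}$. Write $f\nearrow g$ if in addition $g\geq f$, and $f\searrow g$ if in addition $g\leq f$. Let $\cV_n(f)$ be the set of all $g$ for which there is a chain $f=h_0\to h_1\to\cdots\to h_n=g$. These sets increase with $n$, and $\cV(f)$ denotes the closure of their union.
\end{definition}

\begin{corollary}
\label{corollary one game}
A claim $V$ is the value of a game on the claim $U$ if and only if $W^U\to W^V$. The payoffs may then be taken to be $G=U\wedge V$ and $H=U\vee V$.
\end{corollary}

\begin{proof}
If $G\leq U\leq H$ then $\{V>U\}\subseteq\{V>G\}$ and $\{V<U\}\subseteq\{V<H\}$. Both inclusions are equalities for the stated payoffs. Now apply Lemma \ref{lemma value}.
\end{proof}

Thus $\cV_n(W^U)$ consists of the rescaled values of the compound games on $U$ of \emph{depth} $n$. A step $\nearrow$ is an Israeli option with a state-dependent penalty, so that $G=U$, and in a step $\searrow$ one has $H=U$. From here on we work in $C_0$.

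Section \ref{section matching} introduces the condition that the tangent lines of $g$ are reached by $f$ in the correct order. For smooth $g$ and a continuous nondecreasing map $\theta$ of $[0,1]$ onto itself, this condition reads
\[
g''(x)\,\big(g(x)+g'(x)(\theta(x)-x)-f(\theta(x))\big)\geq0 ,
\]
and the semiharmonic characterisation is the case $\theta(x)=x$.

Section \ref{section legendre} contains the characterisation. Theorem \ref{Theorem matching} shows, for all $f,g\in C_0$, that $g\in\cV(f)$ if and only if the tangent condition holds for some nondecreasing $\theta$, which may have jumps. When $g$ has $n$ concave and convex arcs, Theorem \ref{Theorem arcs} turns this into $n$ inequalities between ordinary Legendre transforms and shows that $n+1$ games suffice. Example \ref{Example crossings} shows that counting crossings with lines is not enough.

Section \ref{section depth} deals with lower bounds. Theorem \ref{Theorem sharp} shows that $n+1$ games can be necessary, so compounding does not stabilise at any finite depth. Theorem \ref{Theorem rate} gives the exact order at which $\cV_n(f)$ approaches $\cV(f)$ in the worst case.

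\section{Matching tangents}
\label{section matching}

For $0\leq a<b\leq1$, let $B_{a,b}f$ be the continuous function which equals $f$ off $(a,b)$ and is affine on $[a,b]$. Write $g\preceq f$ if $g$ is a uniform limit of functions obtained from $f$ by finitely many of these chords. Each $B_{a,b}$ is a linear contraction, so $\preceq$ is transitive. Note also that $f\to B_{a,b}f$.

An affine function $\ell$ is an \emph{upper tangent} of $g$ at $x\in(0,1)$ if $\ell(x)=g(x)$ and $\ell>g$ on a punctured neighbourhood of $x$. \emph{Lower tangents} are defined by reversing the inequality. Strict contact is used, as in the theory of viscosity solutions \cite{CIL}, because it is stable under uniform limits.

\begin{definition}
\label{def matching}
Let $\theta:[0,1]\to[0,1]$ be nondecreasing with $\theta(0)=0$ and $\theta(1)=1$, and put $\Theta(x)=[\theta(x-),\theta(x+)]$. We call $\theta$ a \emph{matching of $g$ with $f$} if, for every $x\in(0,1)$,
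\begin{itemize}
\item[(a)] for each upper tangent $\ell$ of $g$ at $x$ there is $y\in\Theta(x)$ with $f(y)\geq\ell(y)$;
\item[(b)] for each lower tangent $\ell$ of $g$ at $x$ there is $y\in\Theta(x)$ with $f(y)\leq\ell(y)$.
\end{itemize}
\end{definition}

The definition is symmetric under $(f,g)\mapsto(-f,-g)$ and under reflection of $[0,1]$. The next lemma extends (a) to lines whose contact is not strict.

\begin{lemma}
\label{lemma cap}
Let $\theta$ be a matching of $g$ with $f$ and let $\ell$ be affine. Suppose that $g<\ell$ at both ends of $[u,v]\subseteq[0,1]$ and that $g\geq\ell$ somewhere in $[u,v]$. Then there are a point $x\in(u,v)$ which maximises $g-\ell$ over $[u,v]$ and a point $y\in\Theta(x)$ with $f(y)\geq\ell(y)$.
\end{lemma}

\begin{proof}
The function $c\mapsto\max_{x\in[u,v]}(g(x)-\ell(x)-cx)$ is convex, and where it is differentiable the maximiser is unique. Choose points of differentiability $c_k\to0$, with maximisers $x_k$. Along a subsequence $x_k$ converges to a maximiser $x$ of $g-\ell$, which lies in $(u,v)$. For large $k$ the line through $(x_k,g(x_k))$ with slope $\ell'+c_k$ is an upper tangent. Hence some $y_k\in\Theta(x_k)$ satisfies
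\[
(f-\ell)(y_k)\geq(g-\ell)(x_k)+c_k(y_k-x_k).
\]
As $\theta$ is monotone, any limit point $y$ of $(y_k)$ lies in $\Theta(x)$, and $f(y)\geq\ell(y)$.
\end{proof}

\begin{lemma}
\label{lemma identity}
The relation $f\to g$ holds if and only if the identity is a matching of $g$ with $f$. Moreover, each of the relations $\nearrow$ and $\searrow$ is transitive.
\end{lemma}

\begin{proof}
If $f\to g$ and $g(x)>f(x)$, then $g$ is convex near $x$ and has no upper tangent there. This gives (a), and (b) is symmetric. Conversely, let the identity be a matching and suppose that $g$ is not locally convex on $\{g>f\}$. Then $g$ exceeds its chord somewhere on an interval $[u,v]\subset\{g>f\}$. Raise this chord until it just touches the graph and apply Lemma \ref{lemma cap}. This gives $x\in(u,v)$ with $f(x)\geq g(x)$, a contradiction. Concavity on $\{g<f\}$ is symmetric.

Now let $f\searrow g\searrow h$. Since $h\leq f$, only (b) needs checking. If $\ell$ is a lower tangent of $h$ at $x$ then $g(x)=h(x)$. As $g\geq h$, it is also a lower tangent of $g$, so $f(x)=g(x)=\ell(x)$. Hence $f\searrow h$. The case of $\nearrow$ is symmetric.
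\end{proof}

The key property of matchings is that they survive a chord. The part of $f$ which was matched with the removed arc is shared out between the two ends of the chord.

\begin{lemma}
\label{lemma chord}
If there is a matching of $g$ with $f$, then there is a matching of $B_{a,b}g$ with $f$.
\end{lemma}

\begin{proof}
Let $\theta$ be the given matching, let $\lambda$ be the affine function which agrees with $g$ at $a$ and $b$, and put $d=g-\lambda$. If $d$ has a zero in $(a,b)$, let $z$ be such a zero and put $\zeta=\theta(z)$. Otherwise $d$ has a constant sign $\eps=\pm1$ on $(a,b)$. In that case let $z$ maximise $\eps d$ over $[a,b]$, and let $\zeta$ maximise $\eps(f-\lambda)$ over $\Theta(z)$. Define $\tilde\theta=\zeta$ on $(a,b)$ and $\tilde\theta=\theta$ elsewhere. This function is nondecreasing.

Outside $[a,b]$ neither the tangents nor the sets $\Theta(x)$ have changed, and $B_{a,b}g$ has no upper or lower tangents in $(a,b)$. By symmetry it is enough to consider an upper tangent $\ell$ of $B_{a,b}g$ at $a>0$. We must find $y\in[\theta(a-),\zeta]$ with $f(y)\geq\ell(y)$. The function $\ell-\lambda$ vanishes at $a$ and is strictly increasing, and there is $u<a$ such that $g<\ell$ on $[u,a)$.

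If $d(z)\leq0$ then $g(z)<\ell(z)$. Lemma \ref{lemma cap} on $[u,z]$ gives $x\in[a,z)$ and $y\in\Theta(x)\subseteq[\theta(a-),\zeta]$ with $f(y)\geq\ell(y)$.

If $d(z)>0$, apply Lemma \ref{lemma cap} on $[u,b]$ to obtain $x$ and $y$. Since $g-\ell=d-(\ell-\lambda)$ and $z$ maximises $d$ on $[a,b]$, we have $x\in[a,z]$. So $\theta(a-)\leq y\leq\theta(z+)$, and we are done if $y\leq\zeta$. Otherwise $y\in\Theta(z)$. The choice of $\zeta$ and the monotonicity of $\ell-\lambda$ then give $(f-\ell)(\zeta)\geq(f-\ell)(y)\geq0$, so $\zeta$ is the required point.
\end{proof}

\begin{proposition}
\label{proposition necessary}
If $g\preceq f$ then there is a matching of $g$ with $f$.
\end{proposition}

\begin{proof}
The identity matches $f$ with itself. By Lemma \ref{lemma chord} there are therefore functions $g_k$ with $\eta_k=\|g_k-g\|\to0$ and matchings $\theta_k$ of $g_k$ with $f$. By Helly's theorem we may assume that $\theta_k\to\theta$ pointwise.

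Let $\ell$ be an upper tangent of $g$ at $x$, and choose $u<x<v$ with $g<\ell$ on $[u,v]\setminus\{x\}$. For large $k$, Lemma \ref{lemma cap} applies to $g_k$ and $\ell-\eta_k$. It gives maximisers $x_k$ of $g_k-\ell$ over $[u,v]$ and points $y_k\in\Theta_k(x_k)$ with $f(y_k)\geq\ell(y_k)-\eta_k$. Necessarily $x_k\to x$. Hence any limit point $y$ of $(y_k)$ satisfies $\theta(x')\leq y\leq\theta(x'')$ whenever $x'<x<x''$. Thus $y\in\Theta(x)$ and $f(y)\geq\ell(y)$. Lower tangents are symmetric.
\end{proof}

\section{Compound games using the Legendre transform}
\label{section legendre}

In this section a sequence of games is built from a matching. We begin with targets which have finitely many inflections.

\begin{definition}
\label{def arcs}
A function $g\in C_0$ has \emph{$n$ arcs} if there are points $0=t_0<\cdots<t_n=1$ and alternating signs $\eps_1,\ldots,\eps_n$ such that $\eps_ig$ is concave and not affine on $I_i=[t_{i-1},t_i]$, and $g$ is differentiable at $t_1,\ldots,t_{n-1}$.
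\end{definition}

A nonzero polygon with $m$ corners has at most $m$ arcs: place the $t_i$ inside those edges which join corners of opposite types. For $g$ as in Definition \ref{def arcs} put $c_i=g'(t_i)$, where $c_0$ and $c_n$ are one-sided and may be infinite. For $0<i<n$ let
\[
\ell_i(y)=g(t_i)+c_i(y-t_i)
\]
be the tangent line at the $i$th inflection. Let $\Gamma_i$ be the closed interval of real numbers between $c_{i-1}$ and $c_i$, which is the set of slopes of the $i$th arc. For a compact interval $J$ and a sign $\eps$ define the local Legendre transform
\[
L^\eps_Jf(c)=\max_{y\in J}\,\eps\,(f(y)-cy).
\]
This is the convex conjugate of $f|_J$ if $\eps=-1$, and the negative of its concave conjugate if $\eps=1$. A partition $0=s_0\leq s_1\leq\cdots\leq s_n=1$, with $J_i=[s_{i-1},s_i]$, is called \emph{admissible} for $f$ and $g$ if
\begin{equation}
\label{Legendre condition}
L^{\eps_i}_{I_i}g\leq L^{\eps_i}_{J_i}f\quad\text{on }\Gamma_i,\qquad i=1,\ldots,n.
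\end{equation}

\begin{lemma}
\label{lemma partition}
Let $g$ have $n$ arcs. If there is a matching of $g$ with $f$, then there is an admissible partition. If there is an admissible partition, then there is one which also satisfies
\begin{equation}
\label{normal}
f(s_i)=\ell_i(s_i),\qquad 0<i<n.
\end{equation}
\end{lemma}

\begin{proof}
Given a matching $\theta$, put $s_i=\theta(t_i)$. Suppose that $\eps_i=1$ and let $c$ be interior to $\Gamma_i$. The lowest line $\ell$ of slope $c$ above $g|_{I_i}$ is strictly above $g$ at both ends of $I_i$. Lemma \ref{lemma cap} gives $y\in J_i$ with $f(y)\geq\ell(y)$, which is (\ref{Legendre condition}) at $c$. The inequality extends to $\Gamma_i$ by continuity, and the case $\eps_i=-1$ is symmetric.

Now take any admissible partition. Let $u_i,v_i\in J_i$ attain $L^{\eps_i}_{J_i}f(c)$ for $c=c_{i-1}$ and $c=c_i$ respectively, except that we put $u_1=0$ and $v_n=1$. For $1<i<n$, adding the two maximality inequalities gives $\eps_i(c_{i-1}-c_i)(v_i-u_i)\geq0$. Since $\eps_i(c_{i-1}-c_i)>0$, we have $u_i\leq v_i$ for every $i$. If $c\in\Gamma_i$ and $y\in J_i$ lies to the left of $u_i$, then
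\[
\eps_i(f(y)-cy)-\eps_i(f(u_i)-cu_i)\leq\eps_i(c_{i-1}-c)(y-u_i)\leq0 .
\]
Points to the right of $v_i$ are treated in the same way. So (\ref{Legendre condition}) holds with $J_i$ replaced by any compact interval containing $[u_i,v_i]$.

For $0<i<n$, the inequalities (\ref{Legendre condition}) at $c=c_i$ give $\eps_i(f-\ell_i)(v_i)\geq0\geq\eps_i(f-\ell_i)(u_{i+1})$. Replace $s_i$ by a zero of $f-\ell_i$ in $[v_i,u_{i+1}]$.
\end{proof}

The next result contains the construction. Each piece of $f$ is turned into the corresponding arc of $g$ by the method of \cite{CW}. Neighbouring pieces get in each other's way, so the order in which they are treated matters.

\begin{proposition}
\label{proposition construction}
Let $g$ have $n$ arcs and suppose that there is an admissible partition. Then $g\preceq f$, and $g$ can be reached from $f$ in at most $n+1$ steps which are alternately of the types $\nearrow$ and $\searrow$.
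\end{proposition}

\begin{proof}
Choose the partition so that (\ref{normal}) holds, and let
\[
D_i=[\,s_{i-1}\wedge t_{i-1},\ s_i\vee t_i\,].
\]
Extend $f|_{J_i}$ and $g|_{I_i}$ to $D_i$, using $\ell_{i-1}$ on the left and $\ell_i$ on the right where needed. The extensions $f_i$ and $g_i$ are continuous and agree at the ends of $D_i$, and $\eps_ig_i$ is concave. We claim that
\[
L^{\eps_i}_{D_i}g_i(c)\leq L^{\eps_i}_{D_i}f_i(c)\qquad\text{for all }c\in\mathbb{R}.
\]
For $c\in\Gamma_i$ the left side is attained in $I_i$ and (\ref{Legendre condition}) applies. For other $c$ it is attained at an end of $D_i$, where $f_i=g_i$. Taking conjugates again gives
\begin{equation}
\label{envelope}
\eps_ig_i\leq(\eps_if_i)_{**}\quad\text{on }D_i,
\end{equation}
where the right side is the concave biconjugate on $D_i$.

We now fix the order. Define integers $\rho(1),\ldots,\rho(n)$ by
\[
\rho(i+1)-\rho(i)=\begin{cases}+1&\text{if }t_i\leq s_i,\\-1&\text{if }t_i>s_i,\end{cases}\qquad\min_i\rho(i)=1.
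\]
The range of $\rho$ is $\{1,\ldots,N\}$ for some $N\leq n$. The $i$th piece will be treated in round $\rho(i)$. All pieces in one round have the same sign $\eps_i$, and this sign alternates from round to round.

For $0\leq k\leq N$ let $E^k_i=I_i$ if $\rho(i)\leq k$, and $E^k_i=J_i$ otherwise. Then $E_i^k$ ends no later than $E_{i+1}^k$ begins. This is clear if both or neither have been treated. If only the first has been treated then $t_i\leq s_i$, and if only the second then $s_i<t_i$. We may therefore define $h_k$ to be $g$ on $E_i^k$ when $\rho(i)\leq k$, to be $f$ on $E_i^k$ when $\rho(i)>k$, and to be $\ell_i$ between $E_i^k$ and $E^k_{i+1}$. By (\ref{normal}) we have $h_k\in C_0$, and clearly $h_0=f$ and $h_N=g$.

Suppose that $\rho(i)=k$. The neighbouring intervals do not change in round $k$, and by the definition of $\rho$ the left one ends at $s_{i-1}\wedge t_{i-1}$ and the right one begins at $s_i\vee t_i$. So $D_i$ is exactly the space between them, with the obvious modification for $i=1$ and $i=n$. It follows that the intervals $D_i$ with $\rho(i)=k$ have disjoint interiors. On each of them $h_{k-1}=f_i$ and $h_k=g_i$, while $h_k=h_{k-1}$ elsewhere.

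Let $m_k$ equal $\eps_i(\eps_if_i)_{**}$ on these intervals and $h_{k-1}$ elsewhere. A biconjugate is locally affine where it differs from the original function. Together with (\ref{envelope}) and the concavity of $\eps_ig_i$, this gives
\[
h_{k-1}\nearrow m_k\searrow h_k\qquad\text{or}\qquad h_{k-1}\searrow m_k\nearrow h_k,
\]
according as the sign of round $k$ is $+1$ or $-1$. Because the signs alternate, the steps from $m_k$ to $h_k$ and from $h_k$ to $m_{k+1}$ are of the same type. By Lemma \ref{lemma identity} they merge into one. Hence
\[
f\to m_1\to m_2\to\cdots\to m_N\to g
\]
is a chain of $N+1$ steps of alternating types.

It remains to show that $h_k\preceq m_k\preceq h_{k-1}$, and we may assume that the sign of round $k$ is $+1$. The function $m_k$ is obtained from $h_{k-1}$ by chords over countably many disjoint intervals, so $m_k\preceq h_{k-1}$ by uniform continuity. Next take supporting lines $\lambda_1,\lambda_2,\ldots$ of $g_i$ at a dense set of interior points of $D_i$. Each of the concave functions $m_k\wedge\lambda_1\wedge\cdots\wedge\lambda_p$ on $D_i$ differs from its predecessor by at most one chord. They decrease to $g_i$, and the convergence is uniform by Dini's theorem. Thus $h_k\preceq m_k$.
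\end{proof}

The two theorems which follow are the main results of the paper. The first requires nothing beyond continuity.

\begin{theorem}
\label{Theorem matching}
For $f,g\in C_0$ the following are equivalent.
\begin{itemize}
\item[(i)] $g\in\cV(f)$, that is, $g$ is a uniform limit of values of compound games on $f$.
\item[(ii)] $g\preceq f$.
\item[(iii)] There is a matching of $g$ with $f$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{proposition necessary} shows that (ii) implies (iii). Assume (iii), and let $p$ be the polygon which interpolates $g$ on a finite grid. By Lemma \ref{lemma chord} there is a matching of $p$ with $f$. If $p=0$ then $p=B_{0,1}f$. Otherwise $p$ has finitely many arcs, and $p\preceq f$ by Lemma \ref{lemma partition} and Proposition \ref{proposition construction}. Refining the grid gives (ii).

Every chord is a step $\to$, so (ii) implies (i). Finally, if $h\to h'$ then $h'\preceq h$, by Lemma \ref{lemma identity} and the implication from (iii) to (ii). Since $\preceq$ is transitive and $\{g:g\preceq f\}$ is closed, (i) implies (ii).
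\end{proof}

\begin{theorem}
\label{Theorem arcs}
Let $f\in C_0$ and let $g$ have $n$ arcs. The following are equivalent.
\begin{itemize}
\item[(i)] $g\in\cV(f)$.
\item[(ii)] The inequalities (\ref{Legendre condition}) hold for some partition.
\item[(iii)] $g\in\cV_{n+1}(f)$.
\end{itemize}
In (iii) the games may be chosen so that only one player pays a fee in each, and the two players take this role in turn.
\end{theorem}

\begin{proof}
Theorem \ref{Theorem matching} and Lemma \ref{lemma partition} show that (i) implies (ii). Proposition \ref{proposition construction} and Corollary \ref{corollary one game} show that (ii) implies (iii) and the last statement. Clearly (iii) implies (i).
\end{proof}

\begin{remark}
No search over partitions is needed, because the $i$th inequality in (\ref{Legendre condition}) persists when $J_i$ is enlarged. Starting from $s_0=0$, let $s_i$ be the least $s\in[s_{i-1},1]$ for which it holds with $J_i=[s_{i-1},s]$. By induction these points lie at or to the left of those of any admissible partition. So $g\in\cV(f)$ if and only if $s_1,\ldots,s_n$ all exist. For $n=1$ and concave $g$ the criterion is $g\leq f_{**}$, which for concave $f$ is the result of \cite{CW}.
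\end{remark}

We end this section by showing that the classical necessary condition is not sufficient. All of the relations above are unaffected by an affine change of the interval $[0,1]$ and by a common positive rescaling of the functions.

\begin{example}
\label{Example crossings}
On $[-5,5]$ let $g(x)=2(1-|x|)^+$, and let $f$ be the polygon through $(\pm5,0)$, $(\pm1,4)$ and $(0,0)$. For every affine $\ell$, the function $f-\ell$ has at least as many sign changes as $g-\ell$. To see this, assume by symmetry that $\ell$ is nondecreasing. The graph of $g$ lies in the convex hull of the graph of $f$, which settles the case of one sign change. Since $g-\ell$ is nonincreasing on $[-5,-1]$ and on $[0,5]$, it has at most three sign changes, and it has more than one only if $\ell(-1)>0$ and $\ell(0)<2$. In that case $f-\ell$ has the signs $+,-,+,-$ at $-1,0,1,5$.

Nevertheless $g\notin\cV(f)$. It has three arcs, with $\ell_1(x)=2+2x$ and $\ell_2(x)=2-2x$. Condition (\ref{normal}) gives $s_1\in\{-1/3,1\}$ and $s_2\in\{-1,1/3\}$, so $J_2=[-1/3,1/3]$. On this interval $f\leq4/3<g(0)$, and (\ref{Legendre condition}) fails for $i=2$ and $c=0$.
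\end{example}

\section{The depth of a compound game}
\label{section depth}

In this section we show that the sequential nature of the construction in Proposition \ref{proposition construction} cannot be avoided. The first result says that the depth in Theorem \ref{Theorem arcs} is optimal, even if approximation is allowed.

\begin{theorem}
\label{Theorem sharp}
For every $n\geq1$ there are polygons $f$ and $g$ such that $g$ has $n$ arcs and $g\in\cV_{n+1}(f)$, but $g$ is not in the closure of $\cV_n(f)$.
\end{theorem}

\begin{proof}
Let $g$ be the polygon with corners $(x_i,(-1)^i)$, where $1/2<x_1<\cdots<x_n<1$. Let $f$ be a polygon which vanishes on $[1/2,1]$ and takes the values $(-1)^iM$, $i=1,\ldots,n$, at $n$ successive points of $(0,1/2)$. The sets $\Gamma_i$ are bounded, so for large $M$ a partition separating these points is admissible. Thus $g\in\cV_{n+1}(f)$.

Let $\nu(h)$ be the largest number of successive points of $(1/2,1)$ at which $h$ takes nonzero values of alternating sign. Suppose that $h\to h'$, that $1/2\leq y_0<\cdots<y_k<1$, and that for alternating signs $e_1,\ldots,e_k$
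\begin{equation}
\label{humps}
e_1h'(y_1)>e_1h'(y_0),\qquad e_ih'(y_i)>0\quad(1\leq i\leq k).
\end{equation}
We claim that $\nu(h)\geq k$. Put $\kappa_1=(e_1h'(y_0))^+$ and $\kappa_i=0$ for $i>1$. Let $O_i$ be the component of $\{e_ih'>\kappa_i\}$ which contains $y_i$. These are successive disjoint intervals in $(1/2,1)$. The function $e_ih'$ equals $\kappa_i$ at the ends of $O_i$, so it is not convex on $O_i$. Hence $e_ih\geq e_ih'>0$ at some point of $O_i$, which proves the claim.

The claim shows that $\nu(h')\leq\nu(h)+1$. As $\nu(f)=0$, any chain $f=h_0\to\cdots\to h_n$ has $\nu(h_{n-1})\leq n-1$. On the other hand, every function close enough to $g$ satisfies (\ref{humps}) with $k=n$, $y_0=1/2$ and $y_i=x_i$. So $h_n$ cannot be such a function.
\end{proof}

We turn to the rate at which $\cV_n(f)$ fills out $\cV(f)$. Let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal{M}_\omega$ be the set of $f\in C_0$ such that $|f(x)-f(y)|\leq\omega(|x-y|)$ for all $x,y$. The following properties of chords are standard.

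\begin{lemma}
\label{lemma invariants}
Suppose that $g\preceq f$.
\begin{itemize}
\item[(i)] We have $\min f\leq g\leq\max f$. If $f\in\mathcal{M}_\omega$ then $g\in\mathcal{M}_\omega$.
\item[(ii)] Let $\ell$ be affine. If $g-\ell$ is negative at some point and positive at a later point, then so is $f-\ell$. The same holds with the signs reversed.
\end{itemize}
\end{lemma}

\begin{proof}
The statements pass to uniform limits, so let $g=B_{a,b}f$. Take $Z$ uniform on $(a,b)$. Put $\xi_x=x$ for $x\notin(a,b)$, and otherwise put $\xi_x=a$ if $x\leq Z$ and $\xi_x=b$ if $x>Z$. Then $\xi_x$ is nondecreasing in $x$, $E\xi_x=x$ and $g(x)=Ef(\xi_x)$. Part (i) follows, using Jensen's inequality for $\omega$. For (ii), a function which is nonnegative up to some point and nonpositive afterwards keeps this property when an arc is replaced by its chord.
\end{proof}

The lower bound comes from a zigzag whose teeth can all be moved to the left, but only one after another. Fix an integer $m\geq6$ and put $\eps_j=(-1)^j$. On $[0,2m+2]$ let $f^\circ$ and $g^\circ$ be the polygons which vanish at both ends and have the corners
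\[
(2j+1,\,2\eps_j),\quad0\leq j\leq m,\qquad\text{and}\qquad(2j,\,\eps_j),\quad1\leq j\leq m,
\]
respectively. Then $g^\circ\preceq f^\circ$. Indeed, take the chord over $[1/3,3]$, then the chords over $[2j-2,2j+1]$ for $j=2,\ldots,m$ in turn, and finally those over $[0,2]$ and $[2m,2m+2]$. The next lemma shows that an intermediate function which has not moved on the left has hardly moved anywhere.

\begin{lemma}
\label{lemma zigzag}
Put $\eta=1/100$ and $\gamma=1-\eta$, and suppose that $\gamma g^\circ\preceq h\preceq f^\circ$.
\begin{itemize}
\item[(i)] For $2\leq j\leq m-4$, $h$ is neither convex nor concave on $[2j-4,2j+10]$.
\item[(ii)] If $h=f^\circ$ on $[0,3]$, then $\eps_jh(2j+1)\geq2-14\eta$ for $0\leq j\leq m$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lemma invariants}, $|h|\leq2$ and $h$ is $2$-Lipschitz. By Theorems \ref{Theorem matching} and \ref{Theorem arcs} there is an admissible partition for $h$ and $\gamma g^\circ$. Using the slopes $0$ and $\pm\gamma$ in (\ref{Legendre condition}), we find points $w_j,u_j,v_j\in J_j$ with
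\begin{align*}
\eps_jh(w_j)&\geq\gamma,&&1\leq j\leq m,\\
\eps_jh(u_j)&\geq\gamma(u_j-2j+1),&&2\leq j\leq m,\\
\eps_jh(v_j)&\geq\gamma(2j+1-v_j),&&1\leq j\leq m-1.
\end{align*}

(i) The bound $|h|\leq2$ gives $u_j\leq2j+2$ and $v_j\geq2j-2$. Since $v_{j-1}\leq w_j\leq u_{j+1}$, we have $|w_j-2j|\leq4$ for $2\leq j\leq m-1$. The interval in (i) therefore contains $w_j,\ldots,w_{j+3}$, and the signs of $h$ at these four points alternate.

(ii) Put $\delta=14\eta=0.14$ and $\kappa=(\gamma-\delta)/2=0.425$. The claim holds for $j=0,1$. Let $j\geq2$ and assume it for all smaller indices. Since $f^\circ$ has slopes $\pm2$ and $h$ is $2$-Lipschitz,
\begin{equation}
\label{close}
|h-f^\circ|\leq\delta\quad\text{on }[0,2j-1].
\end{equation}
Suppose that $w_{j-1}\leq2j-1$. Then $\eps_if^\circ(w_i)\geq2\kappa$ for $1\leq i\leq j-1$, so $w_i\in[2p_i+\kappa,\,2p_i+2-\kappa]$ for some integer $p_i\geq0$ of the same parity as $i$. The $p_i$ are strictly increasing and $p_1\geq1$, so $p_{j-1}\geq j-1$. Whether or not $w_{j-1}\leq2j-1$, we conclude that
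\[
u_j\geq w_{j-1}\geq2j-2+\kappa .
\]

Change coordinates by putting $\tilde h(\xi)=\eps_jh(2j+\xi)$, $\tilde f(\xi)=\eps_jf^\circ(2j+\xi)$ and $u=u_j-2j$. Then $u\geq-2+\kappa$ and
\begin{equation}
\label{reach}
\tilde h(u)\geq\gamma(u+1).
\end{equation}
Moreover $\tilde f(\xi)=-2(\xi+2)$ on $[-3,-1]$ and $\tilde f(\xi)=2\xi$ on $[-1,1]$. If $u\leq-1$, then (\ref{close}) gives $\tilde h(u)\leq-2\kappa+\delta=-0.71$, whereas (\ref{reach}) gives $\tilde h(u)\geq-1+\kappa=-0.575$. Hence $u>-1$.

Consider the line $\lambda(\xi)=(3\xi+1)/2$. The function $\tilde f-\lambda$ is positive for $\xi<-9/7$ and nonpositive for $\xi\geq-9/7$. Also $\tilde h(-1)\leq-2+\delta<\lambda(-1)$. Lemma \ref{lemma invariants}(ii) therefore gives $\tilde h(u)\leq\lambda(u)$. Together with (\ref{reach}) and $\tilde h\leq2$, this yields
\[
\frac{1-2\eta}{1+2\eta}\leq u\leq\frac{1+\eta}{1-\eta},
\]
so $|u-1|\leq4\eta$. Finally $\tilde h(1)\geq\gamma(2-4\eta)-8\eta\geq2-14\eta$, which completes the induction.
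\end{proof}

The proof of the next theorem splices the members of a short chain into one intermediate function. The idea is modelled on the light cone arguments which show that a shift is not a circuit of bounded depth, see \cite{GNVW}. No attempt is made to optimise the constant.

\begin{theorem}
\label{Theorem rate}
For every $\omega$ as above and every $n\geq1$,
\[
\frac{1}{4000}\,\omega\Big(\frac1n\Big)\leq\sup_{f\in\mathcal{M}_\omega}\ \sup_{g\in\cV(f)}\ \inf_{h\in\cV_n(f)}\|g-h\|\leq\omega\Big(\frac1n\Big).
\]
\end{theorem}

\begin{proof}
Let $f\in\mathcal{M}_\omega$ and $g\in\cV(f)$. Then $g\in\mathcal{M}_\omega$ by Theorem \ref{Theorem matching} and Lemma \ref{lemma invariants}. The polygon $h$ which interpolates $g$ at the points $i/n$ satisfies $\|g-h\|\leq\omega(1/n)$ and $h\preceq g\preceq f$. It is zero or has at most $n-1$ arcs, so $h\in\cV_n(f)$ by Theorem \ref{Theorem arcs}. This proves the upper bound.

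For the lower bound take $m=7n+2$, and suppose that
\[
f^\circ=h_0\to h_1\to\cdots\to h_n,\qquad\|h_n-g^\circ\|\leq\eta .
\]
Then $\eps_jh_n(2j)\geq\gamma$ for $1\leq j\leq m$, so $h_n\to\gamma g^\circ$ by Lemma \ref{lemma identity}. By Theorem \ref{Theorem matching}, Lemma \ref{lemma zigzag} applies to every $h_k$. On an interval where $h_k-h_{k-1}$ has no zero, $h_k$ is convex or concave. Part (i) of that lemma with $j=7k-3$ therefore gives points
\[
z_k\in[14k-10,\,14k+4]\quad\text{with}\quad h_k(z_k)=h_{k-1}(z_k),\qquad1\leq k\leq n.
\]
Put $z_0=0$ and $z_{n+1}=2m+2$. For $0\leq l\leq n$ define continuous functions $p_l$ and $q_l$ by
\[
p_l=h_{k\wedge l},\qquad q_l=h_{k\vee l}\qquad\text{on }[z_k,z_{k+1}],\quad0\leq k\leq n.
\]
The functions $p_{l-1}$ and $p_l$ agree to the left of $z_l$, and equal $h_{l-1}$ and $h_l$ to the right of it. Hence $p_{l-1}\to p_l$. Exchanging left and right gives $q_{l-1}\to q_l$. Since $p_0=f^\circ$ and $q_n=h_n$, the function $h=p_n=q_0$ satisfies $\gamma g^\circ\preceq h\preceq f^\circ$.

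Now $h=f^\circ$ on $[0,4]$, so Lemma \ref{lemma zigzag}(ii) gives $\eps_mh(2m+1)\geq2-14\eta$. But $2m+1>z_n$, so
\[
\eps_mh(2m+1)=\eps_mh_n(2m+1)\leq\tfrac12+\eta .
\]
This is a contradiction. Thus $g^\circ$ is at distance at least $1/100$ from $\cV_n(f^\circ)$.

Finally, rescale $[0,2m+2]$ to $[0,1]$ and multiply both functions by $\omega(t)/4$, where $t=1/(7n+3)$. The rescaled $f^\circ$ changes by at most $\omega(t)\min(s/t,1)\leq\omega(s)$ over a distance $s$, so it belongs to $\mathcal{M}_\omega$. The distance becomes at least $\omega(t)/400$. As $t\geq1/(10n)$, concavity gives $\omega(t)\geq\omega(1/n)/10$.
\end{proof}

Our last example places the Israeli put of \cite{Ky}, which is also treated in \cite{Sexton}, among the compound games on the put payoff.

\begin{example}[Compound games on a put]
Let $dX_t=rX_t\,dt+\varsigma X_t\,d\beta_t$ for a Brownian motion $\beta$ and a volatility $\varsigma>0$, and let $U(x)=(K-x)^+$. Then $f=W^U$ is concave on $[0,k]$ and vanishes on $[k,1]$, where $k=F(K)$. Let $g$ have two arcs, the first of them concave, with inflection point $t$ and tangent line $\ell$ there. We claim that $g\in\cV(f)$ if and only if
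\begin{equation}
\label{put}
g\geq0,\qquad\ell(s)=0\ \text{for some }s\in[k\vee t,1),\qquad g\leq(f|_{[0,s]})_{**}\ \text{on }[0,t].
\end{equation}

Suppose that $g\in\cV(f)$. Then $g\geq0$, so $c_1<c_2\leq0$ and $\ell$ has a zero $s\in[t,1)$. If $s<k$, rotate $\ell$ about $(t,g(t))$ to a decreasing line $\lambda$ of slightly larger slope, still with $\lambda(k)<0$. Then $g-\lambda$ passes from positive to negative values at $t$. However, $f-\lambda$ is concave on $[0,k]$ and positive on $[k,1]$, which contradicts Lemma \ref{lemma invariants}(ii). So $s\geq k$. As $f\geq0$, an admissible partition satisfying (\ref{normal}) has $s_1\leq s$. Hence $L^{+1}_{[0,t]}g\leq L^{+1}_{[0,s]}f$ on $\Gamma_1$. For larger slopes this inequality follows from $f(0)=g(0)$, and for smaller slopes from $f(s)=\ell(s)$ and $g\leq\ell$ on $[0,t]$. This gives (\ref{put}).

Conversely, assume (\ref{put}) and take $s_1=s$. The first inequality in (\ref{Legendre condition}) is then immediate. For the second, let $c\in\Gamma_2\subseteq[c_1,0]$ and $x\in[t,1]$. The quantity $g(x)+c(s-x)$ is at least $g(x)$ if $x\geq s$, and at least $\ell(s)$ if $x\leq s$. In both cases it is at least $0=f(s)$, as required.

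The biconjugate in (\ref{put}) is the rescaled price of the perpetual American put which is knocked out at the barrier $F^{-1}(s)\geq K$. So a nonnegative price function of this shape is tested by one comparison with a barrier option, the barrier being read off from its tangent at the inflection. By Theorem \ref{Theorem arcs}, three games are enough to produce any function which passes the test.
\end{example}

\end{document}
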